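# Fast Algorithms for Low Border Rank Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor has border rank at most $k$ if it is a limit of tensors of rank at most $k$. Over $\mathbb R$ and $\mathbb C$, we give a deterministic algorithm that computes the border rank and an optimal border decomposition in time $k^{O(k^2\log k)}\cdot\mathrm{poly}(n,d,\tau)$. It needs only measurement access to an order-$d$, width-$n$ tensor with $\tau$-bit integer entries, under the promise that the border rank is at most $k$.

We know of no earlier algorithm for border rank with running time $f(k)\cdot\mathrm{poly}(n,d,\tau)$, for any function $f$. Our exponent is within a factor $\log k$ of the one obtained by Saraf and Shringi for exact rank. We also show that every real or complex tensor of border rank $k$ has degeneration order at most $k^{O(k^2\log k)}$, whatever its order and width.

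The rank bounds behind the exact algorithms are false for limits. We replace them by a structure theorem that holds over every infinite field. Some optimal border decomposition can be read off from the gradients of the tensor at no more than $k$ points, up to one change of basis and corrections of total rank $O(k\log k)$.

## 1 Introduction

Let $T\in\mathbb F^{n_1\times\cdots\times n_d}$ be a tensor of order $d$ and width $n=\sum_j n_j$. We regard $T$ as a multilinear form, and call a value $T(u_1,\dots,u_d)$ a *measurement*. The *rank* of $T$ is the least number of rank-one tensors that sum to $T$. For $d\ge3$, a limit of tensors of rank $k$ can have much larger rank. Over $\mathbb R$ or $\mathbb C$, the *border rank* of $T$ is the least $r$ such that $T$ is a limit of tensors of rank at most $r$.

Border rank is often the quantity one needs. It underlies fast matrix multiplication algorithms [BCRL79, BCS97]. It is what the polynomial equations used in lower bounds detect. It is also the least number of terms with which a tensor can be fitted to arbitrary accuracy, and its difference from rank is the reason that low rank approximation can be ill-posed [dSL08].

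Worst-case decomposition of tensors of small *rank* is now well understood. Bhargava, Saraf and Volkovich [BSV21] gave a polynomial-time algorithm for constant $k$. Peleg, Shpilka and Volk [PSV24] gave a fixed-parameter algorithm, and Bhargava and Shringi [BS25] reduced the dependence on $k$ to $2^{\mathrm{poly}(k)}$. Saraf and Shringi [SS26] reached $k^{O(k^2)}\cdot\mathrm{poly}(n,d)$, close to the bound $2^{O(k^2)}\cdot\mathrm{poly}(n)$ for order three.

Much less is known algorithmically for border rank. Solving for all coefficients of an approximate decomposition involves about $dk^2$ unknowns, and so takes time exponential in $d$. Yang's search over finite fields [Yan24] is also exponential in $d$. Draisma and Kuttler [DK14] proved that border rank at most $k$ can be tested on contractions to some bounded number $p_0(k)$ of modes. Their proof uses Noetherianity and gives no value for $p_0(k)$. The test they derive examines all $\binom d{p_0(k)}$ sets of modes and returns no decomposition. For tensors satisfying Kruskal's condition, rank and border rank agree [BL26], but our interest is in arbitrary tensors.

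**Our result (informal).** *Over $\mathbb R$ or $\mathbb C$, given measurement access to an integer tensor of border rank at most $k$, one can deterministically find its border rank and an optimal border decomposition in time $2^{O(k^2\log^2k)}$ times a polynomial in $n$, $d$ and the bit size of the entries.*

### 1.1 Reconstruction in the Border

Write $f_T(\mathbf x_1,\dots,\mathbf x_d)$ for $T$ viewed as a set-multilinear polynomial. A decomposition of $T$ into $r$ terms is a set-multilinear depth-3 circuit for $f_T$ with top fan-in $r$. A *border decomposition* of length $r$ is such a circuit over the field $K=\mathbb F((\epsilon))$ of Laurent series, with

$$\sum_{i=1}^r\phi_i\prod_{j=1}^d\ell_{i,j}(\mathbf x_j)=f_T+O(\epsilon).$$

Its $j$-th *factor matrix* $\Lambda_j\in K^{r\times n_j}$ has the coefficients of $\ell_{i,j}$ in row $i$. The least possible $r$ defines border rank over any field, and a decomposition of that length is *optimal*. Over $\mathbb R$ and $\mathbb C$ this agrees with the definition by limits, by the curve selection lemma. Our problem is therefore proper learning for the border of set-multilinear depth-3 circuits.

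The algorithm of [SS26] rests on a rank bound derived from the splitting theorem of Lovitz and Petrov [LP23]. That bound forces two short circuits for the same polynomial to share most of their linear forms. This fails in the border. Let $p_a=\prod_{j=1}^d(x_j+a\epsilon y_j)$. Both $(p_1-p_0)/\epsilon$ and $(p_3-p_2)/\epsilon$ tend to

$$\sum_j y_j\prod_{i\ne j}x_i,$$

which has border rank $2$ and rank $d$ for $d\ge 2$. The two circuits have no linear form in common.

### 1.2 Our Results

Throughout, $k\ge2$ and logarithms are to base two.

**Theorem 1.1 (Learning in the border).** *Let $\mathbb F=\mathbb R$ or $\mathbb C$. Let $T$ be an order-$d$, width-$n$ tensor with integer entries of at most $\tau$ bits, whose border rank over $\mathbb F$ is at most $k$. There is a deterministic algorithm that, given $k,n_1,\dots,n_d$ and measurements of $T$ at rational points, outputs the border rank of $T$ and an optimal border decomposition over $\mathbb F$. It runs in time $k^{O(k^2\log k)}\cdot\mathrm{poly}(n,d,\tau)$.*

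The output coefficients are rational functions of $\epsilon$ and of one real algebraic function $\xi(\epsilon)$. They become Laurent series after $\epsilon$ is replaced by a power of itself. The running time is polynomial for $k=O(\sqrt{\log n}/\log\log n)$. We make no genericity assumption, and no assumption about the coefficients of any decomposition.

The main ingredient is the following theorem. Let $m_j(\theta)=(1,\theta,\dots,\theta^{n_j-1})$, and let $\mathbf 1$ be the all-ones column vector.

**Theorem 1.2 (Structure of border decompositions).** *Let $\mathbb F$ be an infinite field, and let $T\neq0$ have border rank $r$ over $\mathbb F$. There are points $w^1,\dots,w^r\in\prod_j\mathbb F^{n_j}$, a scalar $\theta\in\mathbb F$, a matrix $\Theta\in K^{r\times r}$, and an optimal border decomposition with factor matrices $\Lambda_j$, such that*

$$\sum_{j=1}^d\operatorname{rank}(\Lambda_j-\Theta P_j)\le3r\log r,\qquad\sum_{j=1}^d\operatorname{rank}\big(W_j-\mathbf 1\,m_j(\theta)\big)\le3r\log r .$$

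*Here row $i$ of $W_j$ is $w^i_j$, and row $i$ of $P_j$ is the gradient of $f_T$ with respect to $\mathbf x_j$ at $w^i$.*

When all $n_j\le r$, this describes an optimal decomposition by $O(r^2\log r)$ parameters, however large $d$ is. A bound on the number of relevant modes would not give this: even $O(k)$ modes of size $k$ leave about $k^3$ parameters.

A *tensor train* is an expression $T(u)=Y_1(u_1)\cdots Y_d(u_d)$, where each $Y_j$ is a linear map into matrices. For such inputs the promise can be removed.

**Corollary 1.3 (Deciding border rank).** *Given $k$ and a tensor presented as an integer array or an integer tensor train of bit length $L$, one can decide whether its border rank over $\mathbb R$, or over $\mathbb C$, is at most $k$ in deterministic time $k^{O(k^2\log k)}\cdot\mathrm{poly}(L)$.*

The *degeneration order* of a tensor of border rank $k$ is the least $q$ such that $\epsilon^qf_T+O(\epsilon^{q+1})$ is a sum of $k$ products of linear forms over $\mathbb F[\epsilon]$, with one form from each mode. For complex tensors of order three, Lehmkuhl and Lickteig [LL89] proved a bound of $2^{O(k^2)}$. Polynomial bounds are known for special classes [GKO26]. The method of [LL89] is exponential in the number of parameters, and hence in $d$. We remove the dependence on $d$.

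**Corollary 1.4 (Degeneration order).** *Every real or complex tensor of border rank $k$ has degeneration order at most $k^{O(k^2\log k)}$.*

Our algorithms are for $\mathbb R$ and $\mathbb C$ only. We prove no lower bound, and do not know whether the extra factor $\log k$ in the exponent is needed.

## 2 Proof Overview

As in [BSV21, SS26], we reduce to polynomial systems with few unknowns. The reduction is different, because we cannot learn the linear forms of a hidden circuit and then keep them fixed.

**An easy case.** Suppose that $f_T=\sum_i\phi_i\prod_j\ell_{i,j}$ exactly. Suppose also that the points $w^1,\dots,w^r$ all have $j$-th component $g_j$, and that $\ell_{i,j}(g_j)=1$ for all $i$. Then $P_j=V\Lambda_j$, where $V_{s,i}=\phi_i\prod_l\ell_{i,l}(w^s_l)$. The matrix $V$ does not depend on $j$. If it is invertible, then $\Lambda_j=V^{-1}P_j$. This is the kind of relation used by spectral methods [LRA93].

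For a border decomposition, we know $V\Lambda_j$ only up to $O(\epsilon)$, and $V^{-1}$ can have poles of high order. The unknown error terms may therefore determine the limit.

**Which errors can be ignored.** View the $r$ gates as the coordinates of the ring $K^r$. Their values at all points span a module $M$ over $\mathbb F[[\epsilon]]$. Let $R$ be the ring of multipliers that preserve $M$. We show that an error lying in $R$ can be discarded if the measurements do not detect it.

We then prove a substitute for the rank bound. After normalization, all columns of all factor matrices lie in $R$, up to corrections of total rank $r\log r$. The proof chooses a basis of the dual of $R$ in which each element involves at most $\log r$ modes. Together, these facts give Theorem 1.2.

**Low degree circuits.** When $d\le\mathrm{poly}(k)$, we guess the ranks of the corrections. What remains is one polynomial equation of degree $\mathrm{poly}(k)$ in $O(k^2\log k)$ unknowns, over a field containing an infinitesimal.

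**High degree circuits.** By linear algebra, we write $T$ so that all but $O(k^2)$ modes act as commuting matrices. We keep the exceptional modes and several disjoint sets of modes whose matrices span the remaining ones. Every optimal decomposition of this smaller tensor extends to $T$ by an explicit formula.

**Related ideas.** Limits of spans and of ideals along a border decomposition are the basis of border apolarity [BB21]. Jagiełła and Jelisiejew [JJ26] also work with degenerations over power series, in order to enlarge tensors to ones of minimal border rank. Bases of small support come from the work on rank concentration [FSS14, FGS18], and our proof of Lemma 3.5 is the fixed point argument of [DK14, Lemma 4.4]. Obtaining commuting matrices from rank conditions is the flat extension method [LM09].

## 3 Preliminaries

**Notation.** The field $\mathbb F$ is infinite, $O=\mathbb F[[\epsilon]]$, and $U_j=\mathbb F^{n_j}$. The *residue* of an element of $O$ is its constant term. The indices $j\in[d]$ are called *modes*. A *point on* $I\subseteq[d]$ is a tuple $u_I=(u_j)_{j\in I}$ with $u_j\in U_j$. The point $u[j\leftarrow v]$ is $u$ with its $j$-th component replaced by $v$.

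A *contraction* of $T$ fixes the arguments in some of the modes. The *flattening at* $I$ is the matrix $T(u_I,u_{I^c})$. Border rank does not increase under contraction, and it bounds the rank of every flattening.

A property holds for *generic* $g$ if it holds on a nonempty Zariski open set. Finitely many such properties can be satisfied at once.

### 3.1 Border Decompositions and Lattices

Give $K^r$ the coordinatewise product, and let $\operatorname{tr}$ denote the sum of the coordinates. Put $\lambda_j(v)=\Lambda_jv$ and $\lambda(u)=\prod_j\lambda_j(u_j)$. Then $(\phi,\lambda)$ is a border decomposition of $T$ exactly when

$$\operatorname{tr}(\phi\,\lambda(u))\in T(u)+\epsilon O\qquad\text{for all points }u .$$

A *lattice* is a finitely generated $O$-submodule of $K^r$ that spans $K^r$. A lattice $L$ is free of rank $r$. By Nakayama's lemma, any lift of a basis of $L/\epsilon L$ is a basis of $L$. The dual $L^\vee=\{a:\operatorname{tr}(aL)\subseteq O\}$ is a lattice, and $L^{\vee\vee}=L$.

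To a border decomposition we attach

$$M=\sum_uO\,\lambda(u),\qquad R=\{a\in K^r:aM\subseteq M\},\qquad J=\{a\in R:\operatorname{tr}(\phi aM)\subseteq\epsilon O\}.$$

**Lemma 3.1.** *For an optimal decomposition of a nonzero tensor:*

1. *$M$ is a lattice.*
2. *$R$ is a lattice and a subring of $O^r$. An element of $R$ whose coordinates are all units of $O$ is a unit of $R$.*
3. *$J$ is an ideal of $R$, and $J\subseteq\epsilon O^r$.*

*Proof.* (1) By multilinearity, $M$ is finitely generated. If it does not span $K^r$, then $\operatorname{tr}(\psi M)=0$ for some $\psi\ne0$. Subtracting a multiple of $\psi$ from $\phi$ makes one coordinate of $\phi$ zero. This gives a shorter decomposition, a contradiction.

(2) The $l$-th coordinates of the elements of $M$ form a set $\epsilon^cO$. An element $a\in R$ preserves this set, so $a_l\in O$. Also $R\supseteq\epsilon^{c'}O^r$ for large $c'$, so $R$ is a lattice. Multiplication by $a$ on $M$ has determinant $\prod_la_l$. If this is a unit, then $aM=M$ and $a^{-1}\in R$.

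(3) It is an ideal because $RM\subseteq M$. If $a\in J$ has a unit coordinate $a_l$, then replacing $\phi$ by $\phi(1-a/a_l)$ gives another border decomposition of $T$. Its $l$-th weight is zero, a contradiction. ∎

For invertible $s\in K^r$, we may divide some $\lambda_j$ by $s$ and multiply $\phi$ by $s$. This *rescaling* replaces $M$ by $M/s$, and leaves $R$ and $J$ unchanged.

By Lemma 3.1(1), no factor matrix has a zero row. So for generic $g$ we can rescale to get $\lambda_j(g_j)=1$ for every $j$. We then call the decomposition *normalized at* $g$. In that case,

$$\prod_{j\in I}\lambda_j(u_j)\in M\qquad\text{for every }I\subseteq[d].\tag{1}$$

### 3.2 Solving Equations with an Infinitesimal

Let $\mathcal P=\bigcup_{\nu\geq1}\mathbb R((\epsilon^{1/\nu}))$ be the real closed field of Puiseux series, in which $\epsilon$ is positive and infinitesimal. We use the sampling and sign determination algorithms of Basu, Pollack and Roy, run over the ordered ring $\mathbb Z[\epsilon]$.

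**Theorem 3.2** ([BPR06, Chapters 10, 12 and 13]). *Let $p\in\mathbb Z[\epsilon,z_1,\dots,z_N]$ have degree at most $D$, where $D\ge 2$, and coefficients of at most $\tau$ bits. In deterministic time $D^{O(N)}\mathrm{poly}(\tau)$, one can decide whether $p$ has a zero $z\in\mathcal P^N$, and find one if it does. The zero has the form*

$$z_i=h_i(\epsilon,\xi)/h_0(\epsilon,\xi),$$

*where $\xi\in\mathcal P$ is a specified root of a nonzero polynomial $h(\epsilon,Y)$. All these polynomials have integer coefficients and degree $D^{O(N)}$. The sign of an integer polynomial at $(\epsilon,\xi)$ can be computed in time polynomial in the dense sizes of that polynomial and of $h$.*

*If $p$ has real coefficients and has a zero in $\mathcal P^N$, then it has a zero of the same form, with real polynomials obeying the same degree bound.*

The coordinates of such a zero lie in $\mathbb R((\epsilon^{1/\nu}))$ for some $\nu\le\deg h$, since a Puiseux series of ramification index $\nu$ has $\nu$ distinct conjugates.

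### 3.3 Hitting Sets and Flattenings

**Theorem 3.3** ([GG20, Theorem 3]). *In deterministic time $2^{O(\log^2k)}\mathrm{poly}(n,d)$, one can construct a set $H$ of rational points with the following property. Every nonzero rational tensor whose flattenings all have rank at most $k$ is nonzero at some point of $H$.*

The cited theorem concerns polynomials with a read-once oblivious branching program of width $k$ in every variable order. The substitution $u_j=m_j(y_j)$ turns our tensors into such polynomials, by Nisan's characterization of width [Nis91].

Suppose that the flattening at $I$ has rank $\rho$. A *witness* for it consists of points $p^1,\dots,p^\rho$ on $I$ and $q^1,\dots,q^\rho$ on $I^c$ such that $G=(T(p^s,q^t))_{s,t}$ is invertible. For any witness,

$$T(u_I,u_{I^c})=T(u_I,q^\bullet)\,G^{-1}\,T(p^\bullet,u_{I^c}),\tag{2}$$

where the bullets index a row vector and a column vector. The next lemma is standard; compare [BBB+00, BSV21].

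**Lemma 3.4.** *For a nonzero $T$ as in Theorem 1.1, each of the following can be computed in deterministic time $2^{O(\log^2k)}\mathrm{poly}(n,d,\tau)$:*

1. *the rank of a given flattening, and a witness for it;*
2. *a rational tensor train for $T$;*
3. *a subarray $T'$ with all sides at most $k$, and rational linear maps $\sigma_j$, such that $T(u)=T'(\sigma_1u_1,\dots,\sigma_du_d)$.*

*Proof.* (1) A rational linear combination of rows of the flattening at $I$ is a tensor on $I^c$ whose flattenings have rank at most $k$. Multiply it by a nonzero rank-one tensor on $I$. Theorem 3.3 then shows that, if it is nonzero, it is nonzero on the projection of $H$ to $I^c$. The same holds for columns. Hence the submatrix indexed by the two projections of $H$ has the full rank of the flattening.

(2) Take witnesses $(p_j^\bullet,q_j^\bullet,G_j)$ for the flattenings at $\{1,\dots,j\}$. By (2),

$$T(u_{\le j},q_j^\bullet)=T(u_{<j},q_{j-1}^\bullet)\,G_{j-1}^{-1}\,T(p_{j-1}^\bullet,u_j,q_j^\bullet).$$

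Iterating this identity gives the train.

(3) The vectors of $U_j$ that annihilate $T$ form a subspace of codimension at most $k$. A witness for the flattening at $\{j\}$ determines it. Let $\sigma_j$ be the projection along this subspace onto a complementary coordinate subspace. ∎

In (3), the tensors $T$ and $T'$ have the same border rank. Composing with the maps $\sigma_j$ turns a border decomposition of $T'$ into one of $T$.

We will also need distances. Let $\|\cdot\|$ be the Euclidean norm on arrays. Let $T$ be a real tensor train with $Y_j(v)=\sum_av_aY_{j,a}$, and let $\tilde T=\sum_i\phi_i\bigotimes_j\ell_{i,j}$. Then

$$\|\tilde T-T\|^2=\sum_{i,i'}\phi_i\overline{\phi_{i'}}\prod_j\langle\ell_{i,j},\ell_{i',j}\rangle-2\operatorname{Re}\sum_i\phi_iT(\ell_{i,1},\dots,\ell_{i,d})+\prod_j\sum_aY_{j,a}\otimes Y_{j,a}.\tag{3}$$

The right side takes polynomially many ring operations to evaluate.

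### 3.4 Bases Concentrated Near a Point

**Lemma 3.5.** *Let $\mu:U_1\times\cdots\times U_d\to V$ be a multilinear map whose image spans $V$, where $\dim V=r\geq1$. For generic $g$, there are points $w^1,\dots,w^r$ whose images form a basis of $V$, such that:*

- *each $w^i$ differs from $g$ in at most $\log r$ modes;*
- *all the $w^i$ agree with $g$ outside a single set of at most $r-1$ modes.*

*Proof.* The compositions of $\mu$ with linear functionals form an $r$-dimensional space $E$ of tensors. Over $\overline{\mathbb F}$, consider the closure of the $\prod_j\mathrm{GL}(U_j)$-orbit of $E$ in the Grassmannian. By Borel's fixed point theorem, it contains a space $E_0$ invariant under triangular changes of variables in every mode.

Number the variables in mode $j$ from $0$ to $n_j-1$. The diagonal matrices act on the monomials $x_\alpha=\prod_jx_{j,\alpha_j}$ by distinct characters. So $E_0$ is spanned by monomials $x_\alpha$, for $\alpha$ in a set $\mathcal B$ of size $r$. Invariance under $x_{j,a}\mapsto x_{j,a}+x_{j,a'}$ for $a'<a$ shows that $\mathcal B$ is closed under decreasing a coordinate.

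An element of $\mathcal B$ with $s$ nonzero coordinates has at least $2^s$ elements below or equal to it, so $s\le\log r$. Every mode in which some element of $\mathcal B$ is nonzero contributes a unit vector to $\mathcal B$. There are therefore at most $r-1$ such modes.

The Plücker coordinate indexed by $\mathcal B$ is nonzero at $E_0$, and hence at some translate of $E$. Thus

$$\det\big(\mu(b_{1,\alpha_1},\dots,b_{d,\alpha_d})\big)_{\alpha\in\mathcal B}$$

is a nonzero polynomial over $\mathbb F$ in the vectors $b_{j,a}$. Fix the vectors with $a\ge1$ over $\mathbb F$ so that it remains nonzero as a polynomial in $g=(b_{j,0})_j$. The points indexed by $\mathcal B$ have the required properties. ∎

The second property can also be achieved algorithmically.

**Lemma 3.6.** *Suppose that we can evaluate a multilinear map $\mu$ with values in $\mathbb Q^\rho$, and are given $\rho$ rational points with independent images. In deterministic polynomial time, we can find $\rho$ points with independent images that agree with each other outside a set of at most $\rho-1$ modes.*

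*Proof.* We maintain a set $A$ with $|A|\le s-1$, a point $z$ on $A^c$, and points $(w^i_A,z)$ for $i\le s$ whose images span an $s$-dimensional space $V$. Start with $s=1$ and $A=\emptyset$.

If $s<\rho$, let $w^{s+1}$ be a given point whose image is outside $V$. For $0\le t\le d$, obtain $z^t$ from $z$ by replacing $z_j$ with $z_j+\theta w^{s+1}_j$ for all $j\le t$ outside $A$. Put $y_{i,t}=\mu(w^i_A,z^t)$ for $i\le s+1$. Choose an integer $\theta$ such that:

- $y_{1,t},\dots,y_{s,t}$ are independent for every $t$;
- $y_{s+1,d}\notin V$.

The first condition holds at $\theta=0$. The leading coefficient of $y_{s+1,d}$ in $\theta$ is $\mu(w^{s+1})\notin V$. So only $O(\rho d^2)$ values of $\theta$ fail, and we find a good one by search.

Let $t$ be the first index at which some $y_{i,t}$ lies outside $V$. If $t=0$, then $y_{1,0},\dots,y_{s+1,0}$ are independent. Otherwise $y_{1,t-1},\dots,y_{s,t-1}$ form a basis of $V$, and we add $y_{i,t}$. In both cases we have $s+1$ points with independent images, and we have added at most one mode to $A$. The coordinates remain small integer combinations of the input coordinates. ∎

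## 4 The Structure of Border Decompositions

We first prove the substitute for the rank bound. It applies to every optimal decomposition.

**Lemma 4.1.** *Let $(\phi,\lambda)$ be an optimal border decomposition of length $r\ge1$, normalized at a generic point $g$. There is a set $S$ of at most $2r-2$ modes for which the following hold.*

1. *There are points $w^1,\dots,w^r$, agreeing with $g$ outside $S$, such that the vectors $\lambda(w^i)$ form a basis of $M$. The numbers $\delta_j=|\{i:w^i_j\ne g_j\}|$ satisfy $\sum_j\delta_j\le r\log r$.*
2. *We can write $\lambda_j=\lambda_j'+\beta_j$, where $\lambda'_j:U_j\to R$ is linear and $\beta_j$ is a matrix over $K$ of rank at most $c_j$. Here $\sum_jc_j\le r\log r$, and $c_j=0$ for $j\notin S$.*

*Proof.* Let $L$ be the $O$-span of the products $\psi m$ with $\psi\in M^\vee$ and $m\in M$. It is a lattice, and

$$a\in L^\vee\iff aM\subseteq M^{\vee\vee}=M .$$

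Hence $L^\vee=R$ and $L=R^\vee$.

Before normalizing, apply Lemma 3.5 to the two maps

$$u\mapsto\lambda(u)\bmod\epsilon M,\qquad(u,\psi)\mapsto\psi\lambda(u)\bmod\epsilon R^\vee .$$

In the second map, $\psi$ is an extra mode, ranging over the $\mathbb F$-span of a basis of $M^\vee$. For generic $g$ we obtain a basis $\lambda(w^1),\dots,\lambda(w^r)$ of $M$, and a basis $b^i=\psi^i\lambda(y^i)$ of $R^\vee$ with $\psi^i\in M^\vee$. Each $w^i$ and each $y^i$ differs from $g$ in at most $\log r$ modes.

Let $S$ be the set of modes in which any of these points differs from $g$. Then $|S|\le2r-2$. These conclusions are preserved by rescaling, so we may now normalize at $g$. This proves (1).

Let $a^1,\dots,a^r$ be the basis of $R$ dual to $b^1,\dots,b^r$. For $v\in U_j$,

$$\lambda_j(v)=\sum_{i=1}^r\operatorname{tr}\big(\lambda_j(v)\,b^i\big)\,a^i .$$

If $y^i_j=g_j$, then $\lambda_j(v)b^i=\psi^i\lambda(y^i[j\leftarrow v])$. The trace of this vector lies in $O$, because $\psi^i\in M^\vee$.

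Let $\lambda'_j$ consist of the terms with $y^i_j=g_j$, and let $\beta_j$ consist of the others. Then $\lambda'_j$ takes values in $R$, and $\beta_j$ has rank at most $c_j=|\{i:y^i_j\ne g_j\}|$. Summing over $j$ proves (2). ∎

**Proof of Theorem 1.2.** Take an optimal decomposition and apply Lemma 4.1.

**Fixing the base point outside $S$.** For $j\notin S$ we have $\lambda_j(U_j)\subseteq R\subseteq O^r$ and $\lambda_j(g_j)=1$. So the residue of each coordinate of $\lambda_j$ is a nonzero linear form on $U_j$. Choose $\theta\in\mathbb F$ so that none of these forms vanishes at $m_j(\theta)$. By Lemma 3.1(2), each $\lambda_j(m_j(\theta))$ is then a unit of $R$.

For each $j\notin S$, rescale $\lambda_j$ by this unit, and replace $g_j$ and all $w^i_j$ by $m_j(\theta)$. This changes neither $M$ nor the vectors $\lambda(w^i)$, and $\lambda_j$ still takes values in $R$. Both conclusions of Lemma 4.1 continue to hold.

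Now $W_j-\mathbf 1m_j(\theta)$ is zero for $j\notin S$, and has rank at most $1+\delta_j$ for $j\in S$. The total is at most $2r-2+r\log r\le3r\log r$. This is the second inequality of the theorem.

**Discarding the undetected errors.** Define an $\mathbb F$-linear map $\pi:R\to\mathbb F^r$ by

$$\pi(a)_i=\text{the residue of }\operatorname{tr}\big(\phi\,a\,\lambda(w^i)\big).$$

The vectors $\lambda(w^i)$ form a basis of $M$, so $\ker\pi=J$. Choose an $\mathbb F$-linear map $\Theta:\mathbb F^r\to R$ with $\pi\Theta\pi=\pi$, and view it as a matrix over $K$. Put

$$P'_j=\pi\circ\lambda_j'\in\mathbb F^{r\times n_j},\qquad\tilde\lambda_j=\Theta P_j'+\beta_j .$$

Then $\tilde\lambda_j(v)-\lambda_j(v)=\Theta\pi\lambda_j'(v)-\lambda_j'(v)\in J$ for all $v$.

Expand $\tilde\lambda(u)-\lambda(u)$ in terms of these differences. Each term is a nonempty product of elements of $J$, times a product of some of the $\lambda_j(u_j)$. The first product lies in $J$, and the second lies in $M$ by (1). Therefore

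$$\operatorname{tr}\big(\phi(\tilde\lambda(u)-\lambda(u))\big)\in\epsilon O .$$

So $(\phi,\tilde\lambda)$ is also a border decomposition of $T$ of length $r$. This is the decomposition asserted by the theorem.

**Comparing with the gradients.** Suppose that $w^i_j=g_j$. Then $\lambda_j(v)\lambda(w^i)=\lambda(w^i[j\leftarrow v])$, so $\operatorname{tr}(\phi\lambda_j(v)\lambda(w^i))$ has residue

$$T(w^i[j\leftarrow v])=(P_jv)_i .$$

Subtracting the contribution of $\lambda'_j$, we see that $\operatorname{tr}(\phi\beta_j(v)\lambda(w^i))$ lies in $O$ and has residue $((P_j-P'_j)v)_i$.

Thus, after deleting $\delta_j$ rows, $P_j-P'_j$ is the residue of a matrix over $O$ that factors through $\beta_j$. All minors of size $c_j+1$ of that matrix vanish, and so do their residues. Hence $\operatorname{rank}(P_j-P_j')\le c_j+\delta_j$. It follows that

$$\tilde\lambda_j-\Theta P_j=\Theta(P'_j-P_j)+\beta_j$$

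has rank at most $2c_j+\delta_j$. The sum over $j$ is at most $3r\log r$. ∎

## 5 Reconstructing Low Degree Circuits

From now on, $\mathbb F=\mathbb R$ or $\mathbb C$.

**Lemma 5.1.** *Fix a constant $c$. Let $T\ne0$ have border rank at most $k$, order $d\le k^c$, and all sides at most $k$. Given a rational tensor train for $T$ of bit length $L$, we can find an optimal border decomposition in deterministic time $k^{O(k^2\log k)}\mathrm{poly}(L)$.*

*Proof.* For $r=1,2,\dots,k$, we try all lists of nonnegative integers $a_j,b_j$ with $\sum_ja_j\le3r\log r$ and $\sum_jb_j\le3r\log r$.

**Setting up the equation.** Introduce the following unknowns over $\mathbb F$:

- a scalar $\theta$, a vector $\phi$ of length $r$, and an $r\times r$ matrix $\Theta$;
- matrices $E_j$ and $F_j$ of sizes $r\times a_j$ and $a_j\times n_j$;
- matrices $E'_j$ and $F'_j$ of sizes $r\times b_j$ and $b_j\times n_j$.

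Over $\mathbb C$, split each unknown into its real and imaginary parts. Let $z$ be the resulting list of $N=O(k^2\log k)$ real unknowns.

Put $W_j=\mathbf 1m_j(\theta)+E_jF_j$. The rows of these matrices define points $w^1,\dots,w^r$. Using the tensor train, compute the gradient matrices $P_j$ at these points, as polynomials in $z$. Set

$$\Lambda_j=\Theta P_j+E_j'F_j' .$$

Let $\tilde T(z)$ be the sum of $r$ rank-one tensors with weights $\phi$ and factor matrices $\Lambda_j$. Compute $\Delta(z)=\|\tilde T(z)-T\|^2$ by (3). It is a rational polynomial of degree $k^{O(1)}$. After clearing denominators, apply Theorem 3.2 to

$$\Delta(z)+y^2-\epsilon=0,\tag{4}$$

where $y$ is one more unknown. Stop at the first solution found.

**Correctness.** A solution of (4) has $\Delta(z)\le\epsilon$, so every entry of $\tilde T(z)-T$ is infinitesimal. It therefore gives a border decomposition of length $r$, in the parameter $\epsilon^{1/\nu}$. In particular, there is no solution while $r$ is less than the border rank.

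When $r$ equals the border rank, Theorem 1.2 provides a list $(a_j,b_j)$ and Laurent series values for $z$ with $\tilde T(z)=T+O(\epsilon)$. Then $\Delta(z)=O(\epsilon^2)$. So $\epsilon-\Delta(z)$ is positive and has a square root in $\mathcal P$, and (4) is solvable.

**Running time.** For each $r$ there are at most $(d+1)^{6k\log k}=k^{O(k\log k)}$ lists. For each list, writing out and solving (4) takes time $k^{O(N)}\mathrm{poly}(L)$. ∎

## 6 Reconstructing High Degree Circuits

We now reduce to the setting of Lemma 5.1. We first expose commuting matrices in almost all modes.

**Lemma 6.1.** *Let $T\neq0$ be as in Theorem 1.1. In deterministic time $2^{O(\log^2k)}\mathrm{poly}(n,d,\tau)$, we can compute a partition $[d]=S_0\sqcup Q$ with $|S_0|\le k^2+2k$, a point $e$ on $Q$, and linear maps $X_j:U_j\to\mathbb F^{\rho\times\rho}$ for $j\in Q$, where $\rho\le k$. These data are rational and have the following properties.*

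1. *The matrices $X_j(v)$ generate a commutative unital algebra $\mathcal A$, and $X_j(e_j)=1$.*
2. *For each point $u_{S_0}$ there is a linear functional $\omega_{u_{S_0}}$ on $\mathcal A$ such that*
$$T(u)=\omega_{u_{S_0}}\Big(\prod_{j\in Q}X_j(u_j)\Big).$$
3. *The contraction of $T$ by $e$ is nonzero.*

*Proof.* **Choosing a flattening.** Start with any flattening. Let its rank be $\rho$, and find a witness by Lemma 3.4. Apply Lemma 3.6 first to the row points and then to the column points. We obtain disjoint sets $A,B$ of size at most $\rho-1$, points $p^s$ on $A$ and $q^t$ on $B$, and a point $e$ on $Q_0=[d]\setminus(A\cup B)$, such that

$$G=\big(T(p^s,e,q^t)\big)_{s,t\le\rho}$$

is invertible.

Compute the ranks of the flattenings at $A\cup I$, for every prefix and every suffix $I$ of $Q_0$, including the empty one. Each contains $G$ as a submatrix. If one of them has rank greater than $\rho$, restart from that flattening. This happens fewer than $k$ times. At the end, all these flattenings have rank $\rho$, and (2) applies to each of them with the same matrix $G$.

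**The matrices.** Write $Q_0=\{j_1<\dots<j_m\}$, and define

$$X_j(v)=G^{-1}\big(T(p^s,e[j\leftarrow v],q^t)\big)_{s,t},$$
$$a(u_A)=T(u_A,e,q^\bullet),\qquad b(u_B)=G^{-1}T(p^\bullet,e,u_B).$$

Clearly $X_j(e_j)=1$. For $0\le l\le m$, put

$$b_l=G^{-1}T(p^\bullet,e_{j_1},\dots,e_{j_l},u_{j_{l+1}},\dots,u_{j_m},u_B).$$

Identity (2) at $A$ gives $T(u)=a(u_A)b_0$. At $A\cup\{j_1,\dots,j_l\}$, it gives $b_{l-1}=X_{j_l}(u_{j_l})b_l$. Also $b_m=b(u_B)$. Hence

$$T(u)=a(u_A)\,X_{j_1}(u_{j_1})\cdots X_{j_m}(u_{j_m})\,b(u_B).\tag{5}$$

The suffixes give the same formula with the matrices in reverse order.

Compare the two formulas at $u_A=p^s$ and $u_B=q^t$, with all modes of $Q_0$ except $i$ and $j$ set to $e$. This gives

$$GX_i(v)X_j(v')=GX_j(v')X_i(v)\qquad(i\ne j).$$

So matrices from different modes commute.

**Commutation within a mode.** Scan $Q_0$ in order, and mark a mode if its matrices are not all in the linear span of the matrices of earlier modes. At most $\rho^2$ modes are marked. A matrix of an unmarked mode is a combination of matrices from other modes, so it also commutes with the matrices of its own mode.

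Let $Q$ be the set of unmarked modes of $Q_0$, and let $S_0$ be its complement in $[d]$. This gives (1). Moving the matrices of $Q$ together in (5) gives (2). Property (3) holds because $G\ne0$. ∎

**The core.** Put $\kappa=k^2+3k$. For $t=1,\dots,\kappa$, greedily choose a set $Q_t\subseteq Q\setminus(Q_1\cup\dots\cup Q_{t-1})$ of at most $k^2$ modes whose matrices span the matrices of all modes in $Q\setminus(Q_1\cup\dots\cup Q_{t-1})$. Let

$$C=S_0\cup Q_1\cup\dots\cup Q_\kappa ,$$

so that $|C|=O(k^4)$. Let $T_C$ be the contraction of $T$ by $e_j$ in all modes $j\notin C$. It is nonzero by Lemma 6.1(3).

For each $t$ and each $j\notin C$, linear algebra gives linear maps $\gamma_{t,j,i}:U_j\to U_i$ such that

$$X_j(v)=\sum_{i\in Q_t}X_i(\gamma_{t,j,i}v).\tag{6}$$

**Lemma 6.2.** *Let $(\phi,(\lambda_i)_{i\in C})$ be any optimal border decomposition of $T_C$. There is a $t\le\kappa$ such that $\lambda_i(e_i)$ is invertible in $K^r$ for all $i\in Q_t$, and the maps*

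$$\lambda_j(v)=\sum_{i\in Q_t}\frac{\lambda_i(\gamma_{t,j,i}v)}{\lambda_i(e_i)}\qquad(j\notin C)\tag{7}$$

*extend it to a border decomposition of $T$. These new maps take values in $O^r$. In particular, $T$ and $T_C$ have the same border rank.*

*Proof.* The length $r$ is at most $k$. Formula (7) is unaffected by rescaling. So we may normalize at a generic point $g$ on $C$, chosen so that Lemma 4.1 applies and $X_i(g_i)$ is invertible for all $i\in Q\cap C$. The last condition is open, and it is nonempty because $X_i(e_i)=1$.

Let $M,R,J$ and $S$ belong to this decomposition of $T_C$, and put $Q'=(Q\cap C)\setminus S$. For $i\in Q'$ we have $\lambda_i(U_i)\subseteq R$.

**Comparing the two algebras.** Consider the commutative algebra

$$\mathcal D=(R/\epsilon R)\times\mathcal A ,$$

of dimension at most $k+k^2$. For $i\in Q'$, let $z_i(v)=(\lambda_i(v)\bmod\epsilon R,\ X_i(v))$. Each $z_i(g_i)$ is invertible. Let $Z$ be the span of all products $\prod_{i\in Q'}z_i(u_i)$, and let

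$$\mathcal E=\{y\in\mathcal D:yZ\subseteq Z\}.$$

This is a unital subalgebra of $\mathcal D$. We claim that if $(a\bmod\epsilon R,\ b)\in\mathcal E$, then for every point $u$ on $C$,

$$\operatorname{tr}\Big(\phi\,a\prod_{i\in C}\lambda_i(u_i)\Big)\in\omega_{u_{S_0}}\Big(b\prod_{i\in Q\cap C}X_i(u_i)\Big)+\epsilon O.\tag{8}$$

To see this, fix $u$ outside $Q'$, and consider the map that sends $(a',b')$ to

$$\text{the residue of }\operatorname{tr}\Big(\phi\,a'\!\!\prod_{i\in C\setminus Q'}\!\!\lambda_i(u_i)\Big)\ -\ \omega_{u_{S_0}}\Big(b'\!\!\prod_{i\in Q\cap S}\!\!X_i(u_i)\Big).$$

By (1), this is a well-defined linear functional on $\mathcal D$. It vanishes on the generators of $Z$, since both terms there equal the same value of $T_C$. So it vanishes at $(a,b)\prod_{i\in Q'}z_i(u_i)\in Z$. This is (8).

**Most modes preserve $Z$.** Build $Z$ from the span of $1$ by multiplying in the modes of $Q'$ one at a time. The dimension never decreases, because $z_i(g_i)$ is invertible. It therefore increases at fewer than $k+k^2$ steps. Call $i\in Q'$ *good* if the dimension does not increase at its step.

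Let $i$ be good, and let $Z'$ be the space just before its step. Comparing dimensions gives $z_i(v)Z'\subseteq z_i(g_i)Z'$ for all $v$. Multiplying by the later modes, we get

$$z_i(v)\,z_i(g_i)^{-1}\in\mathcal E\qquad\text{for all }v\in U_i .\tag{9}$$

The number of modes of $Q\cap C$ that lie in $S$ or are not good is less than $2k+(k+k^2)=\kappa$. Hence some $Q_t$ consists entirely of good modes.

**Changing the base point to $e$.** Let $i$ be good. By (9),

$$y=\big(\lambda_i(e_i)\bmod\epsilon R,\ X_i(g_i)^{-1}\big)\in\mathcal E .$$

Let $\chi$ be the characteristic polynomial of $X_i(g_i)^{-1}$, so that $\chi(0)\ne0$. The second component of $\chi(y)$ is zero. By (8), $\chi(\lambda_i(e_i))\in J$, and $J\subseteq\epsilon O^r$ by Lemma 3.1(3).

Thus the residue of every coordinate of $\lambda_i(e_i)$ is a root of $\chi$, and is nonzero. By Lemma 3.1(2), $\lambda_i(e_i)$ is a unit of $R$. So $y$ is invertible in $\mathcal D$. Its inverse is a polynomial in $y$, and hence lies in $\mathcal E$. Dividing (9) by $y$ gives

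$$\Big(\frac{\lambda_i(v)}{\lambda_i(e_i)}\bmod\epsilon R,\ X_i(v)\Big)\in\mathcal E .$$

**Extending.** Use the set $Q_t$ found above. By (6) and (7), for every $j\notin C$ we have $\lambda_j(v)\in R\subseteq O^r$ and $(\lambda_j(v)\bmod\epsilon R,\ X_j(v))\in\mathcal E$. Since $\mathcal E$ is closed under products, we may apply (8) with

$$a=\prod_{j\notin C}\lambda_j(u_j),\qquad b=\prod_{j\notin C}X_j(u_j).$$

By Lemma 6.1(2), the right side of (8) is then $T(u)+\epsilon O$. So we have a border decomposition of $T$ of length $r$. It is optimal, because $T_C$ is a contraction of $T$. ∎

## 7 Proof of Theorem 1.1 and the Corollaries

**Proof of Theorem 1.1.** Test whether $T=0$ by Theorem 3.3, and assume that it is not. The algorithm has four steps.

1. Use Lemma 3.4 to reduce all sides to at most $k$ and to compute a tensor train.
2. Apply Lemma 6.1, and construct the core $C$ and the maps in (6). Contracting the train gives a train for $T_C$.
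3. Use Lemma 5.1 to find an optimal border decomposition of $T_C$.
4. For each $t\le\kappa$, form the extension (7), skipping $t$ if a denominator is zero. Output an extension that tends to $T$, after composing with the maps $\sigma_j$ from Step 1.

By Lemma 6.2, applied with the parameter $\epsilon^{1/\nu}$, some extension in Step 4 tends to $T$ and is optimal.

To test an extension $\tilde T$, evaluate $\eta=\|\tilde T-T\|^2$ by (3), as a rational function of $\epsilon$ and $\xi$. If $\tilde T$ tends to $T$, then $\eta=O(\epsilon^{2/\nu})$, where $\nu\le\deg h$. Otherwise $\eta$ is not infinitesimal. So $\tilde T$ tends to $T$ exactly when $\eta^{\deg h}<\epsilon$. Theorem 3.2 decides this inequality.

Steps 1 and 2 take time $2^{O(\log^2k)}\mathrm{poly}(n,d,\tau)$. Step 3 takes time $k^{O(k^2\log k)}\mathrm{poly}(n,d,\tau)$. Step 4 works with bivariate polynomials whose degrees and bit sizes are bounded by a quantity of the same form, so it also runs within this bound. ∎

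**Proof of Corollary 1.3.** Measurements can be computed from the input, and all entries have $\mathrm{poly}(L)$ bits. Run the algorithm of Theorem 1.1, stopping it if it fails or exceeds its time bound. Accept if it returns a decomposition of length at most $k$ that passes the test $\eta^{\deg h}<\epsilon$, with $\eta$ now computed from the input itself. Use (3) for a train, and direct summation for an array. An empty decomposition is accepted only if $\|T\|=0$.

If the border rank is at most $k$, the algorithm accepts. Any accepted decomposition certifies that the border rank is at most $k$. ∎

**Proof of Corollary 1.4.** Rationality was used only to find witnesses and to bound running times. Witnesses exist for every tensor, and Lemma 3.6 works with exact arithmetic over $\mathbb F$. So the width reduction, the core and equation (4) are available for every real or complex tensor of border rank $k$.

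By the last part of Theorem 3.2, equation (4) for the core has a solution $z_i=h_i(\epsilon,\xi)/h_0(\epsilon,\xi)$ with all degrees at most $\Gamma=k^{O(k^2\log k)}$. Replace $h$ by its irreducible factor vanishing at $\xi$. Then $h_0$ is nonzero at every conjugate of $\xi$. Hence the resultant

$$\operatorname{Res}_Y\big(h,\ xh_0-h_i\big)$$

is a nonzero polynomial in $\epsilon$ and $x$. It vanishes at $x=z_i$, and has degree at most $2\Gamma^2$ in $\epsilon$. So $z_i$ has a pole of order at most $2\Gamma^2$.

The weights and the $O(k^4)$ factor matrices of the core are polynomials of degree $k^{O(1)}$ in $z$. Their pole orders are therefore at most $k^{O(1)}\Gamma^2$. By Lemma 6.2, the remaining factor matrices have no poles. Undoing the width reduction does not increase any pole order.

Replace $\epsilon$ by $\epsilon^\nu$, where $\nu\le\Gamma$. Clear the poles by multiplying the weights and the core matrices by powers of $\epsilon$. The total exponent is $q\le k^{O(1)}\Gamma^3=k^{O(k^2\log k)}$. Absorbing the weights into one mode and truncating all series modulo $\epsilon^{q+1}$ gives the required expression. ∎
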